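# A sharp bandwidth threshold for strong consistency of fixed-weight mixtures of Gaussian process regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian mixture priors for conditional densities with predictors in $[0,1]^p$. The weights are free of the predictors, and the component means are squared exponential Gaussian processes, with linear trends, that share one random inverse bandwidth $A$. Suppose that the tails of $A$, of the effective number of components and of the inverse component scales are at most of order $e^{-cu^\kappa}$, $e^{-cu^{1+\eta}}$ and $e^{-cu^r}$, and that the slopes and the logarithms of large scales have exponential tails. We show that the critical exponent for this class is
$$\kappa^*=\frac p2\Big\{1+\frac1{\max(\eta,r)}\Big\}.$$
If $\kappa>\kappa^*$, every prior in the class is consistent in the integrated $L_1$ distance on its Kullback–Leibler support. If $p/2<\kappa<\kappa^*$, we construct laws for the weights and scales, and a continuous truth in the Kullback–Leibler support, for which consistency fails under uniform design. Along a subsequence of sample sizes, posterior draws are nearly singular to the truth at every predictor value. With an independent bandwidth for each component, $\kappa>p/2$ suffices for arbitrary weights. The case $\kappa=\kappa^*$ is not decided.

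**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 60G15.

**Keywords and phrases:** Bayesian nonparametrics, Density regression, Dependent Dirichlet process, Posterior inconsistency, Random bandwidth.

## 1. Introduction

Mixtures of normal kernels,
$$f(y)=\sum_{h=1}^\infty\pi_h\,\phi_{\sigma_h}(y-\mu_h),\tag{1.1}$$
are among the best understood priors for a density. By Schwartz (1965), the posterior is weakly consistent on the Kullback–Leibler (KL) support of the prior. Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999) obtained $L_1$ consistency by adding bounds on the prior mass of complicated densities. The former also showed by example that the KL property alone is insufficient; see Walker, Lijoi and Prünster (2005) and Bariletto and Walker (2025) for analyses of this failure. For normal mixtures, little more may be needed. A recent preprint (arXiv:2612.37389) treats location mixtures with a gamma prior on the precision and an arbitrary prior on the mixing measure, assuming only the KL property and a logarithmic moment.

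In density regression, the weights or the locations in (1.1) depend on a predictor $x$. For dependent weights, Norets and Pelenis (2014) proved consistency and Norets and Pati (2017) derived adaptive rates. We are concerned with the fixed-$\pi$ model
$$f(y\mid x)=\sum_{h=1}^\infty\pi_h\,\phi_{\sigma_h}\{y-\mu_h(x)\},\qquad x\in[0,1]^p,\tag{1.2}$$
which goes back to MacEachern (1999). Versions of it were applied by De Iorio et al. (2004) and Gelfand, Kottas and MacEachern (2005), and its support was studied by Barrientos, Jara and Quintana (2012).

The closest earlier result is Theorem 7.5 of Pati, Dunson and Tokdar (2013), hereafter PDT; our numbering refers to their preprint. They model the $\mu_h$ by Gaussian processes with covariance $\tau^2e^{-A\|x-x'\|^2}$. Their condition F1 bounds the tails of the slopes and scales. Their condition F2 bounds the probability of more than $m$ effective components by $\exp\{-m^{1+\eta}(\log m)^{p+1}\}$, up to a constant, which excludes Dirichlet process weights. They then take $A^\kappa$ to be gamma distributed with
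$$\kappa=p(1+\eta)/\eta.$$
Thus a weaker restriction on the number of components is paid for by a stronger restriction on the bandwidth. We know of no earlier result showing whether such an exchange is necessary.

In this article we determine how far the exponent can be lowered. Under F1 and F2, integrated $L_1$ consistency holds for every
$$\kappa>\min\Big\{p,\ \frac{p(1+\eta)}{2\eta}\Big\},\tag{1.3}$$
and it can fail for every $\kappa$ strictly between $p/2$ and the right side (Corollary 7.6). Moreover, F2 can be dropped when $\kappa>p$, and hence for every exponent considered by PDT. The factor $1/2$ in (1.3) only reflects that the inverse length scale is $A^{1/2}$. The removal of F2 needs a different sieve.

Our main contribution is the counterexample, Theorem 7.5. A small part of the true density oscillates in $x$, which forces the shared $A$ to be large. All the other components must then oscillate too. If they are numerous, flattening them is too costly, and the posterior uses their oscillation to explain the residual variance while shrinking their kernels to spikes. We borrow from Barron, Schervish and Wasserman (1999) the idea that rough densities can have a large integrated likelihood when their average is close to the truth. Here the rough densities are produced by Gaussian process paths, and the regular alternatives are excluded through the shared hyperparameter. The same prior with independent bandwidths is consistent.

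## 2. Notations

We write $\mathcal X=[0,1]^p$, $\phi_\sigma$ for the $N(0,\sigma^2)$ density, and $Z$ for a standard normal variable. The symbols $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the Euclidean norm, the supremum norm on $\mathcal X$ and the norm of $L_1(\mathbb R)$. The covering number $N(\epsilon,\mathcal G,d)$ allows centres outside $\mathcal G$. Positive constants $c,C$ may change between occurrences, and $\lesssim$ denotes inequality up to such a constant.

## 3. Gaussian process priors

Fix $\tau>0$. For $A>0$, let $W^A$ be the centred Gaussian process on $\mathcal X$ with covariance $\tau^2e^{-A\|x-x'\|^2}$. Its paths are smooth and its support is $C(\mathcal X)$. We need three estimates, each expressing that $W^A$ has about $A^{p/2}$ degrees of freedom. They are proved in Appendix A.

**Lemma 3.1.** *Let $0<b'<b$ and $L>0$. For all large $u$ and all $A\le u^{2b'}$, the following holds with probability at least $1-e^{-u}$: $\|W^A\|_\infty\le u^{1+pb}$, and $W^A$ is uniformly within $u^{-L}$ of a polynomial of degree at most $u^b$ in each variable.*

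**Lemma 3.2.** *Let $v$ be a finite linear combination of functions $\cos(\xi x_1)$, and let $\delta,\epsilon>0$. For all large $a$, all $A\in[a^2,2a^2]$ and all $|s|\le1$,*
$$-\log P\{\|W^A-v-\delta\cos(ax_1)-s\|_\infty\le\epsilon\}\le Ca^p(\log a)^{p+1}.$$

**Lemma 3.3.** *Let $W_1,\dots,W_m$ be independent copies of $W^A$. Let $g_h(x,s)$ be bounded, measurable and $1$-Lipschitz in $s$, and put $S=m^{-1}\sum_h\int_{\mathcal X}g_h\{x,W_h(x)\}\,dx$. Then, with $c=c(\tau,p)$,*
$$P(|S-ES|>\epsilon)\le2\exp(-c\epsilon^2mA^{p/2}).$$

## 4. Conditional density estimation

We observe $\mathcal D_n=\{(x_i,y_i):i\le n\}$, drawn independently from $Q(dx)f_0(y\mid x)\,dy$, where $Q$ is a probability measure on $\mathcal X$. The prior $\Pi$ is the law of (1.2) with
$$\mu_h(x)=x'\beta_h+W_h(x).$$
The random probability vector $\pi=(\pi_h)$, the i.i.d. sequences $\beta_h\sim G_\beta$ and $\sigma_h\sim G_\sigma$, and the sequence $(W_h)$ are mutually independent. We call $(\mu_h,\sigma_h)$ an atom, and we use $\Pi$ also for the joint law of all the parameters. There are two versions of the prior.

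* *Shared bandwidth:* a single $A$ is drawn, and given $A$ the $W_h$ are independent copies of $W^A$.
* *Independent bandwidths:* the pairs $(A_h,W_h)$ are i.i.d., $A_h$ has the law of $A$, and $W_h$ given $A_h$ has the law of $W^{A_h}$.

For $\kappa,r>0$ and $\eta\ge0$, consider the following conditions, required for large $u$ and $m$.

**E1($\kappa$).** $P(A>u)\le Ce^{-cu^\kappa}$.

**E2($r$).** $P(\sigma_1<1/u)\le Ce^{-cu^r}$ and $P(\|\beta_1\|>u)+P(\log\sigma_1>u)\le Ce^{-cu}$.

**E3($\eta$).** If $\eta>0$, then $P(\sum_{h>m}\pi_h>\epsilon)\le C_\epsilon\exp(-c_\epsilon m^{1+\eta})$ for each $\epsilon>0$. If $\eta=0$, the weights are unrestricted.

Put $\rho=\max(\eta,r)$ and $\kappa^*=\kappa^*(\eta,r)=(p/2)(1+1/\rho)$. Then
$$\kappa>\kappa^*\iff\frac1{1+\rho}+\frac p{2\kappa}<1,\tag{4.1}$$
and likewise with both inequalities reversed. Informally, at a prior cost of $e^{-n}$ one can have $n^{1/(1+\rho)}$ narrow components with $n^{p/(2\kappa)}$ degrees of freedom each. Condition (4.1) compares the product with $n$.

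For $b>1/(2\kappa)$, let $\Theta_u$ be the set of atoms $(\mu,\sigma)$ such that $u^{-1/r}\le\sigma\le e^u$ and $\|\mu-R\|_\infty\le u^{-1-1/r}$ for some polynomial $R$ with $\|R\|_\infty\le u^{2+pb}$ and degree at most $u^b$ in each variable.

**Lemma 4.1.** *Assume E1($\kappa$) and E2($r$). For large $u$, $P\{(\mu_1,\sigma_1)\notin\Theta_u\}\le Ce^{-cu}$. The kernels $\phi_\sigma\{y-\mu(x)\}$ with $(\mu,\sigma)\in\Theta_u$ can be covered by $\exp(Cu^{pb}\log u)$ balls of radius $C/u$ in the norm $\sup_x\|\cdot\|_1$.*

*Proof.* Outside an event of probability $Ce^{-cu}$, we have $A\le u^{1/\kappa}$, $\|\beta_1\|\le u$ and $u^{-1/r}\le\sigma_1\le e^u$. Lemma 3.1 with $b'=1/(2\kappa)$ gives the first claim. For the second, use
$$\|\phi_\sigma(\cdot-s)-\phi_{\sigma'}(\cdot-s')\|_1\lesssim|s-s'|/\sigma+|\log\sigma-\log\sigma'|.$$
Cover the range of $\log\sigma$ at radius $1/u$. The polynomials form a ball of radius $u^{2+pb}$ in a space of dimension at most $(1+u^b)^p$; cover it at radius $u^{-1-1/r}$. $\square$

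## 5. Neighborhoods and tests

For $0<T\le\infty$, let
$$d_T(f,g)=\int_{\mathcal X}\int_{|y|\le T}|f(y\mid x)-g(y\mid x)|\,dy\,Q(dx).$$
The integrated $L_1$ distance is $d=d_\infty$. We write $P_f$ for the law of one observation under $f$, and $P_0=P_{f_0}$.

**Definition 5.1.** *We write $f_0\in KL(\Pi)$ if $\Pi\{f:P_0\log(f_0/f)<\epsilon\}>0$ for all $\epsilon>0$. The posterior is strongly consistent at $f_0$ if $\Pi\{d(f,f_0)>\epsilon\mid\mathcal D_n\}\to0$ almost surely for all $\epsilon>0$.*

We recall the testing argument of Schwartz (1965) in the form we need. Suppose that $|t|\le1$ and $P_ft-P_0t\ge\epsilon$ throughout a set of alternatives. By Hoeffding's inequality, thresholding the sample mean of $t$ gives a test with both errors at most $e^{-n\epsilon^2/8}$.

**Lemma 5.2.** *If $\log N(\epsilon,\mathcal G_n,d_T)=o(n)$ and $d_T(f,f_0)\ge3\epsilon$ on $\mathcal G_n$, then for large $n$ there is a test of $f_0$ against $\mathcal G_n$ with both errors at most $e^{-n\epsilon^2/9}$.*

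*Proof.* If the ball with centre $g$ meets $\mathcal G_n$, put $t=\operatorname{sign}(g-f_0)1\{|y|\le T\}$. On that ball, $P_ft-P_0t\ge d_T(g,f_0)-\epsilon\ge\epsilon$. Take the maximum of the resulting tests. $\square$

Call parameter sets $N_n$ *$c$-negligible* if, for large $n$, $N_n$ is the union of a set of prior mass at most $e^{-cn}$ and a set against which some test has both errors at most $e^{-cn}$. A finite union of such sequences is $c'$-negligible for every $c'<c$. Let
$$D_n=\int\prod_{i=1}^n\frac{f(y_i\mid x_i)}{f_0(y_i\mid x_i)}\,d\Pi.$$
Splitting according to the outcome of the test and applying Fubini's theorem gives, for $c$-negligible $N_n$,
$$E_0\big[\Pi(N_n\mid\mathcal D_n)\,1\{D_n\ge e^{-cn/2}\}\big]\le3e^{-cn/2}.\tag{5.1}$$
These bounds remain valid when $f_0$ and $\Pi$ depend on $n$. For fixed $f_0\in KL(\Pi)$, Schwartz (1965) showed that, for each $c>0$, almost surely $D_n\ge e^{-cn}$ for all large $n$. In that case the posterior mass of a negligible sequence tends to zero almost surely.

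## 6. Posterior consistency above the threshold

Wide components need not be few, because they can be replaced by a small sample of themselves. This is Maurey's sampling argument (Pisier, 1981).

**Lemma 6.1.** *Let $g$ be a sum of the form (1.2) with total weight at most one and all $\sigma_h\ge l$. For $T<\infty$ and $k\ge1$, there is a nonnegative combination $\hat g$ of at most $k$ of its kernels, with the same total weight, such that $d_T(g,\hat g)\le\{2T/(kl)\}^{1/2}$.*

*Proof.* Sample $k$ kernels independently with probabilities proportional to their weights. Let $\hat g$ be their average multiplied by the total weight. Since $\int\phi_{\sigma_h}^2\le1/l$, we have $E\iint(\hat g-g)^2\,dy\,dQ\le1/(kl)$. Now apply the Cauchy–Schwarz inequality. $\square$

**Theorem 6.2.** *Assume E1($\kappa$), E2($r$) and one of the following.*

*(a) The bandwidth is shared, E3($\eta$) holds and $\kappa>\kappa^*(\eta,r)$.*

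*(b) The bandwidths are independent and $\kappa>p/2$.*

*Then, for every $Q$, the posterior is strongly consistent at every $f_0\in KL(\Pi)$.*

*Proof.* Fix $\epsilon\in(0,1)$ and choose $T$ with $P_0(|y|>T)\le\epsilon$. Then
$$d(f,f_0)=2\iint(f_0-f)_+\,dy\,dQ\le2d_T(f,f_0)+2\epsilon.$$
By Section 5, it is enough to find sets $\mathcal F_n$ with
$$\Pi(\mathcal F_n^c)\le Ce^{-cn},\qquad\log N(5\epsilon,\mathcal F_n,d_T)=o(n).\tag{6.1}$$
The atoms are exchangeable and independent of $\pi$, so we may arrange the weights in decreasing order. This preserves E3 and gives $\pi_h\le1/h$.

Consider combinations of $k$ kernels with nonnegative weights of sum at most one, where the $j$th atom lies in $\Theta_{u_j}$. If all $u_j$ are large, Lemma 4.1 bounds the logarithm of their $2\epsilon$-covering number by
$$k\log(3/\epsilon)+C\sum_{j\le k}u_j^{pb}\log u_j.\tag{6.2}$$

(a) By (4.1), choose $b>1/(2\kappa)$ with $pb+1/(1+\rho)<1$. Put $m=\lceil n^{1/(1+\rho)}\rceil$, and let $\mathcal F_n$ be the set on which
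$$V_1:=\sum_h\pi_h1\{(\mu_h,\sigma_h)\notin\Theta_n\}\le\epsilon,\qquad V_2:=\sum_{h>m}\pi_h1\{\sigma_h<1/m\}\le\epsilon.$$
Markov's inequality and Lemma 4.1 give $P(V_1>\epsilon)\le Ce^{-cn}$. If $\rho=\eta$, E3 gives the same bound for $V_2$.

If $\rho=r$, take $\theta=c'm^r$ with $c'>0$ so small that $P(\sigma_1<1/m)\le e^{-\theta}$ for large $m$. For $h>m$ we have $m\pi_h\le1$, so convexity yields $e^{\theta m\pi_h}-1\le m\pi_he^\theta$. By independence of the scales,
$$E(e^{\theta mV_2}\mid\pi)\le\prod_{h>m}(1+m\pi_h)\le e^m.$$
Hence $P(V_2>\epsilon)\le\exp(m-c'\epsilon m^{1+r})\le e^{-cn}$ for large $n$.

For $f\in\mathcal F_n$, delete the atoms counted in $V_1$ or $V_2$. Apply Lemma 6.1 to the remaining atoms with $h>m$, taking $l=1/m$ and $k=\lceil2Tm/\epsilon^2\rceil$. This places $f$ within $3\epsilon$ of a combination of $O(m)$ atoms from $\Theta_n$. By (6.2), the entropy in (6.1) is $O(mn^{pb}\log n)=o(n)$.

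(b) Choose $b>1/(2\kappa)$ and $\zeta$ with $pb<\zeta<1$, and choose $\delta>0$ with $\delta(1+1/r)<1$. Put
$$H=\lceil n^{1-\delta}\rceil,\qquad u_h=\frac{n\log n}{\min(h,H)},\qquad V=\sum_h\pi_h1\{(\mu_h,\sigma_h)\notin\Theta_{u_h}\},$$
and let $\mathcal F_n=\{V\le\epsilon\}$. The atoms are now independent, and $n\pi_h\le u_h/\log n$. Using $e^s-1\le se^s$, we obtain
$$E(e^{nV}\mid\pi)\le\exp\Big(Cn\sum_h\pi_he^{u_h/\log n-cu_h}\Big)=e^{o(n)},$$
uniformly in $\pi$. Thus $\Pi(\mathcal F_n^c)\le e^{-\epsilon n/2}$ for large $n$.

After deleting the atoms counted in $V$, those with $h>H$ lie in $\Theta_{u_H}$. Lemma 6.1 replaces them by $O(u_H^{1/r})$ atoms with error $\epsilon$. By (6.2), the entropy is at most a constant times
$$\sum_{h\le H}u_h^\zeta+u_H^{\zeta+1/r}\lesssim(n\log n)^\zeta H^{1-\zeta}+(n^\delta\log n)^{1+1/r}=o(n).\qquad\square$$

**Remark 6.3.** A normal prior on $\beta$ and an inverse gamma prior on $\sigma^2$ satisfy E2(2). With a shared bandwidth, $\kappa>3p/4$ then suffices for any weights, including Dirichlet and Pitman–Yor weights. For $p=1$ this covers an ordinary gamma prior on $A$.

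**Remark 6.4.** The PDT preprint states its conclusions for the distance $\sup_x\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1$. The testing step in the proof of its Theorem 6.11 uses a separation of $\epsilon/4$ where the computation gives $\epsilon Q(C_k)/4$, with no lower bound on $Q(C_k)$. We therefore compare positive results in the integrated distance. The counterexample below applies to both distances.

## 7. Posterior inconsistency below the threshold

Throughout this section the bandwidth is shared, $Q$ is uniform, and $A^\kappa$ has a fixed gamma distribution with $p/2<\kappa<\kappa^*(\eta,r)$. The law $G_\beta$ is fixed, has an exponential tail as in E2, and has $0$ in its support.

### 7.1. Kullback–Leibler property

Fix $\lambda\in(0,1/2)$. Let $\psi$ be the convolution of $\phi_\tau$ with the uniform law on $[-1,1]$. For $w\in C(\mathcal X)$ with $\|w\|_\infty\le1$, define
$$f_w(y\mid x)=\lambda\psi\{y-w(x)\}+(1-\lambda)\phi_\tau(y).\tag{7.1}$$
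This density is jointly continuous, is bounded by $1/\tau$, and lies between multiples of two fixed normal densities. In particular it satisfies conditions A1–A5 of PDT. Under $f_w$ the response can be represented so that $|y|\le\tau|Z|+2$.

**Lemma 7.1.** *For each $M$ there is $\Delta_M>0$ such that $\|g-f_w(\cdot\mid x)\|_1\ge\Delta_M$ for all $w$, all $x$ and all mixtures $g$ of at most $M$ normal densities.*

The proof is in Appendix B. In the other direction, many components approximate $f_w$ well. For $K\ge2$, let $s_1,\dots,s_K$ be the midpoints of $K$ equal subintervals of $[-1,1]$. Say that the first $K$ atoms are *aligned with $w$* if
$$\sigma_j\in[\tau,\tau+1/K],\qquad\|\beta_j\|\le1/K,\qquad\|W_j-w-s_j\|_\infty\le1/K\qquad(j\le K).$$
On compact subsets of $\mathbb R\times(0,\infty)$, the map $(s,\sigma)\mapsto\log\phi_\sigma(y-s)$ is Lipschitz with constant $C(1+y^2)$. Comparing the $j$th kernel with $\phi_\tau\{y-w(x)-s\}$ for $s$ in the $j$th subinterval shows that aligned atoms satisfy
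$$\frac1K\sum_{j\le K}\phi_{\sigma_j}\{y-\mu_j(x)\}\ge\psi\{y-w(x)\}\,e^{-C(1+y^2)/K},\tag{7.2}$$
with $C=C(\tau,p)$.

**Lemma 7.2.** *Suppose that $G_\sigma$ has support $[0,\infty)$ and that the law of $\pi$ has full support on the probability simplex of $\ell_1$. Then every $f_w$ belongs to $KL(\Pi)$.*

*Proof.* For each $K$, the following hold together with positive probability:

* the first $K$ atoms are aligned with $w$;
* $\sigma_{K+1}\in[\tau,\tau+1/K]$, $\|\beta_{K+1}\|\le1/K$ and $\|W_{K+1}\|_\infty\le1/K$;
* $(\pi_1,\dots,\pi_{K+1})$ exceeds $(1-1/K)(\lambda/K,\dots,\lambda/K,1-\lambda)$ coordinatewise.

On this event $\log(f_w/f)\le C(1+y^2)/K$, so the KL divergence is $O(1/K)$. $\square$

### 7.2. The posterior at a single sample size

By (4.1), we can choose positive exponents satisfying
$$\alpha<\alpha'<\frac1{1+\rho},\qquad\gamma_0<\gamma_1<\gamma<\frac1{2\kappa},\qquad\alpha+p\gamma_0>1.$$
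Put $m=\lceil n^\alpha\rceil$, $\ell=n^{-\alpha'}$ and $a=n^\gamma$. Since $\kappa>p/2$,
$$m^{1+\eta}+m\ell^{-r}+a^{2\kappa}+a^p(\log a)^{p+1}=o(n),\qquad m\ell\to0,\qquad n=o(mn^{p\gamma_0}).\tag{7.3}$$

Given $K$, let $\pi^*$ consist of $K$ weights equal to $\lambda/K$, followed by $m$ weights equal to $(1-\lambda)/m$, followed by zeros. We call the latter $m$ atoms *light*. Define
$$\mathcal S_n=\{\pi=\pi^*,\ \text{and at least }(1-\lambda)m\text{ light atoms have }\sigma_h\le2\ell\}.$$

**Lemma 7.3.** *For all large $n$, every $f$ arising from $\mathcal S_n$ satisfies $\inf_x\|f(\cdot\mid x)-f_w(\cdot\mid x)\|_1>2-4\lambda$ for every $w$.*

*Proof.* Let $B_x$ be the union of the intervals $\mu_h(x)\pm2\ell(m\ell)^{-1/2}$ over the light atoms with $\sigma_h\le2\ell$. Its length is at most $4(m\ell)^{1/2}$, so its mass under $f_w(\cdot\mid x)$ is at most $4(m\ell)^{1/2}/\tau$. By Chebyshev's inequality, its mass under $f(\cdot\mid x)$ is at least $(1-\lambda)^2(1-m\ell)$. Twice the difference tends to $2(1-\lambda)^2>2-4\lambda$. $\square$

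Let $G_*$ be the law of $\tau/2$ plus a standard exponential variable. Given an integer $M$ and a number $\ell_*>0$, consider laws of $\pi$ and $\sigma$ with the following properties.

**P1.** $P(\pi=\pi^*)\ge\exp\{-(K+m)^{1+\eta}\}$ and $P(\pi\ne\pi^*,\ \sum_{h>M}\pi_h>0)\le4e^{-n}$.

**P2.** $G_\sigma([\ell,2\ell])\ge\exp(-\ell^{-r})$ and $G_\sigma((2\ell,\ell_*))\le e^{-n}$.

**P3.** $G_\sigma((0,1/u))\le4\exp(-u^r)$ for $u\ge2/\tau$, and $G_*/2\le G_\sigma\le G_*$ as measures on $(\tau/2,\infty)$.

**Lemma 7.4.** *Fix $M$, $\ell_*>0$, $\delta>0$ and a function $v$ as in Lemma 3.2 with $\|v\|_\infty+\delta\le1$. Let the truth at sample size $n$ be $f_w$, where $w=v+\delta\cos(ax_1)$. There is an integer $K$, not depending on $n$, such that*
$$\sup E_0\,\Pi(\mathcal S_n^c\mid\mathcal D_n)\to0,$$
*where the supremum is over all priors satisfying P1–P3 at sample size $n$.*

*Proof.* It suffices to treat an arbitrary sequence of such priors. Steps 1–3 show that, for every fixed $K$, the sets $\mathcal S_n^c$ are $c_0$-negligible with $c_0>0$ independent of $K$. Step 4 bounds $D_n$ from below and chooses $K$.

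*Step 1: few components.* Consider the event $\sum_{h>M}\pi_h=0$. Define $\Theta_n$ with $1/(2\kappa)<b<1/p$. By P3, Lemma 4.1 holds with constants common to all our priors. Outside a set of prior mass $Ce^{-cn}$, the first $M$ atoms therefore lie in $\Theta_n$. The resulting densities have entropy $o(n)$ by (6.2), and they satisfy $d(f,f_w)\ge\Delta_M$ by Lemma 7.1. By Lemma 5.2, this event is negligible. In view of P1, so is $\{\pi\ne\pi^*\}$.

*Step 2: small inverse bandwidth.* Consider the event $\{\pi=\pi^*,\ A\le n^{2\gamma_0}\}$, and put
$$t(x,y)=\cos(ax_1)\tanh y.$$
The function $H(s)=\int\tanh(y+s)\psi(y)\,dy$ has derivative at least some $h_0>0$ on $[-1,1]$. Hence
$$P_0t=\lambda\int\cos(ax_1)H\{w(x)\}\,dx\ge\lambda\int\cos(ax_1)H\{v(x)\}\,dx+\lambda h_0\delta\int\cos^2(ax_1)\,dx.$$
By the Riemann–Lebesgue lemma, the right side tends to $\lambda h_0\delta/2$.

By Lemma 3.1, outside a set of prior mass $(K+m)e^{-n}$, each $\mu_h$ with $h\le K+m$ is uniformly within $1/n$ of a polynomial $R_h$ of degree at most $n^{\gamma_1}$ in $x_1$. The function $H_\sigma(s)=E\tanh(s+\sigma Z)$ is increasing and $1$-Lipschitz, with values in $(-1,1)$. For fixed $x_2,\dots,x_p$, the map $x_1\mapsto H_{\sigma_h}\{R_h(x)\}$ thus has at most $n^{\gamma_1}$ monotone pieces, and total variation at most $2n^{\gamma_1}$. Integration by parts gives
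$$|P_ft|\le\frac1n+\frac{1+2n^{\gamma_1}}a\to0.$$
So $P_0t-P_ft\ge\lambda h_0\delta/4$ for large $n$, and the event is negligible.

*Step 3: large inverse bandwidth and wide light atoms.* Consider the event that $\pi=\pi^*$, $A>n^{2\gamma_0}$, and at least $\lambda m$ light atoms have $\sigma_h\ge\ell_*$. Put
$$t(y)=\min\{1,(|y|-T)_+\},\qquad q_T=P\{(\tau^2+\ell_*^2)^{1/2}Z>T+1\}.$$
Since $\ell_*>0$, we can fix $T$ so large that
$$P_0t\le2P(\tau Z>T-2)\le\lambda(1-\lambda)q_T/4.$$
Define
$$S=\frac1m\sum_{h\text{ light}}\int(t*\phi_{\sigma_h})\{x'\beta_h+W_h(x)\}\,dx,$$
so that $P_ft\ge(1-\lambda)S$. Condition on $\pi$, $A$, the slopes and the scales. The $h$th summand has expectation
$$\int E\,t\{x'\beta_h+(\tau^2+\sigma_h^2)^{1/2}Z\}\,dx.$$
This is at least $q_T$ when $\sigma_h\ge\ell_*$, whatever $\beta_h$ may be. The conditional mean of $S$ is therefore at least $\lambda q_T$.

By Lemma 3.3 and (7.3), the conditional probability that $S<\lambda q_T/2$ is at most $2\exp(-cmn^{p\gamma_0})\le e^{-n}$ for large $n$. Off that set, $P_ft-P_0t\ge\lambda(1-\lambda)q_T/4$. Thus this event is negligible too.

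By P2, the probability that some light atom has its scale in $(2\ell,\ell_*)$ is at most $me^{-n}$. Together with Steps 1–3, this exhausts $\mathcal S_n^c$. The value of $K$ affects how large $n$ must be, but it affects none of the exponents. This gives the required $c_0$.

*Step 4: the integrated likelihood.* Let $\mathcal E$ be the event on which

* $\pi=\pi^*$ and $a^2\le A\le2a^2$;
* the first $K$ atoms are aligned with $w$;
* every light atom has $\sigma_h\in[\ell,2\ell]$ and $\|\beta_h\|\le1/K$.

For fixed $K$, conditions P1–P3, Lemma 3.2 and (7.3) give
$$-\log\Pi(\mathcal E)\lesssim m^{1+\eta}+a^{2\kappa}+a^p(\log a)^{p+1}+m\ell^{-r}+m=o(n).\tag{7.4}$$
The event $\mathcal E$ places no restriction on the paths $W_h$ of the light atoms. We now integrate these paths out.

Join two distinct indices $i,j\le n$ by an edge if $\|x_i-x_j\|\le(\log n)/a$. Each expected degree is at most $n(2\log n)^pa^{-p}=o(m)$, also conditionally on the position of the vertex. By the binomial Chernoff bound and a union bound, all degrees are at most $m/K$ with probability tending to one. Also $\sum_i(1+y_i^2)\le C(\tau)n$ with probability tending to one. Fix data with these two properties.

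Let $I$ be a set of indices spanning no edge, and let $h$ be light. The expectation over $W_h$ of $\prod_{i\in I}\phi_{\sigma_h}\{y_i-\mu_h(x_i)\}$ is a multivariate normal density evaluated at $(y_i)_{i\in I}$. Its means are at most $\sqrt p/K$ in absolute value. Its covariance matrix differs from $\tau^2$ times the identity by at most
$$4\ell^2+n\tau^2e^{-(\log n)^2}$$
in operator norm. For large $n$, its eigenvalues therefore lie in $[\tau^2(1-1/K),\tau^2(1+1/K)]$. Bounding the determinant and the quadratic form yields
$$E_{W_h}\prod_{i\in I}\phi_{\sigma_h}\{y_i-\mu_h(x_i)\}\ge\prod_{i\in I}\phi_\tau(y_i)\,e^{-C(1+y_i^2)/K},\tag{7.5}$$
with $C=C(\tau,p)$.

Expand $\prod_if(y_i\mid x_i)$ according to the set $J$ of observations allocated to light atoms and the allocation of $J$ among those atoms. Keep only allocations in which adjacent indices receive different atoms. Allocating the indices one at a time shows that there are at least $\{m(1-1/K)\}^{|J|}$ of them. Each carries the weight $\{(1-\lambda)/m\}^{|J|}$.

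Given $A$, the light paths are independent. By (7.2) and (7.5), the expectation of the likelihood over these paths is, on $\mathcal E$, at least
$$e^{-C\sum_i(1+y_i^2)/K}\Big(1-\frac1K\Big)^n\sum_J\ \prod_{i\notin J}\lambda\psi\{y_i-w(x_i)\}\prod_{i\in J}(1-\lambda)\phi_\tau(y_i).$$
The sum over $J$ equals $\prod_if_w(y_i\mid x_i)$. With (7.4), we conclude that with probability tending to one
$$D_n\ge\exp\{-C_1n/K-o(n)\},$$
where $C_1=C_1(\tau,p)$. Choose $K\ge2$ with $C_1/K<c_0/4$ and apply (5.1). $\square$

### 7.3. Failure of strong consistency

**Theorem 7.5.** *Let $\eta\ge0$, $r>0$, $p/2<\kappa<\kappa^*(\eta,r)$ and $\epsilon\in(0,1)$. Let the bandwidth be shared, with $A^\kappa$ gamma distributed. Let $G_\beta$ have an exponential tail and contain $0$ in its support, and let $Q$ be uniform. Then there exist*

* *a law for $\pi$ with full support satisfying E3($\eta$),*
* *a law $G_\sigma$ with positive density on $(0,\infty)$ satisfying E2($r$), and*
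* *a density $f_0\in KL(\Pi)$ of the form (7.1),*

*such that, along a deterministic sequence $n_k\to\infty$,*
$$\Pi\Big\{\inf_{x\in\mathcal X}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1>2-\epsilon\ \Big|\ \mathcal D_{n_k}\Big\}\to1\quad\text{almost surely.}$$

*Proof.* Take $\lambda=\epsilon/4$. Start from $w_0=0$, $n_0=1$, $\ell_0=\tau/2$ and $M_0=1$. At stage $k$, apply Lemma 7.4 with
$$M=\max(k,M_{k-1}),\qquad\ell_*=\ell_{k-1},\qquad v=w_{k-1},\qquad\delta=\delta_k:=2^{-k}/n_{k-1}.$$
This gives an integer $K_k$. For a sample size $n_k$ to be chosen, let $m_k,\ell_k,a_k,\pi^{(k)}$ be the corresponding $m,\ell,a,\pi^*$. Put
$$M_k=K_k+m_k,\qquad w_k=w_{k-1}+\delta_k\cos(a_kx_1).$$

Choose $n_k>n_{k-1}$ so large that Lemma 7.3 applies, the supremum in Lemma 7.4 is at most $2^{-k}$, and
$$M_k>\max(M_{k-1},n_{k-1}),\quad2\ell_k<\ell_{k-1},\quad\ell_{k-1}^{-r}+1\le\ell_k^{-r}\le n_k,\quad n_k\ge k^{1+\eta}.\tag{7.6}$$
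Require also that $\exp(-M_k^{1+\eta})$, $\exp(-\ell_k^{-r})$ and $e^{-n_k}$ are at most $2^{-k-2}$. All this is possible by (7.3).

Let $U_k$ be the uniform law on probability vectors supported in $\{1,\dots,k\}$. Define
$$\operatorname{Law}(\pi)=\sum_{k\ge1}\big\{e^{-M_k^{1+\eta}}\delta_{\pi^{(k)}}+e^{-n_k}U_k\big\}+z_1U_1,$$
$$G_\sigma=\sum_{k\ge1}\big\{e^{-\ell_k^{-r}}\operatorname{Unif}(\ell_k,2\ell_k)+e^{-n_k}\operatorname{Unif}(\ell_k,\ell_{k-1})\big\}+z_2G_*,$$
where $\delta_{\pi^{(k)}}$ is a point mass and $z_1,z_2\in[1/2,1]$ make the total masses one.

The first law has full support, and the second has a positive density. By (7.6),
$$P\Big(\sum_{h>m}\pi_h>0\Big)\le\sum_{k:M_k>m}e^{-M_k^{1+\eta}}+\sum_{k>m}e^{-k^{1+\eta}}\lesssim e^{-m^{1+\eta}}.$$
For $u\ge2/\tau$, (7.6) also gives
$$G_\sigma((0,1/u))\le2\sum_{k:\ell_k<1/u}e^{-\ell_k^{-r}}\le4e^{-u^r}.$$
Thus E2($r$), E3($\eta$) and P3 hold.

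At stage $k$, only the term $e^{-n_k}\operatorname{Unif}(\ell_k,\ell_{k-1})$ charges $(2\ell_k,\ell_{k-1})$, so P2 holds. A weight vector other than $\pi^{(k)}$ with mass beyond coordinate $\max(k,M_{k-1})$ must come from a later stage. The later stages have total mass at most
$$\sum_{j>k}(e^{-n_{j-1}}+e^{-n_j})\le4e^{-n_k},$$
so P1 holds. This single prior therefore satisfies P1–P3 at every stage.

The $w_k$ converge uniformly to a continuous $w$ with $\|w\|_\infty\le1$ and $\|w-w_k\|_\infty\le2^{-k}/n_k$. Put $f_0=f_w$, which belongs to $KL(\Pi)$ by Lemma 7.2. Translation of $\psi$ is Lipschitz in $L_1$, so the laws of $\mathcal D_{n_k}$ under $f_w$ and $f_{w_k}$ differ by at most $C2^{-k}$ in total variation. Hence
$$E_0\,\Pi(\mathcal S_{n_k}^c\mid\mathcal D_{n_k})\le(1+C)2^{-k}.$$
These bounds are summable, so $\Pi(\mathcal S_{n_k}\mid\mathcal D_{n_k})\to1$ almost surely. Lemma 7.3 completes the proof. $\square$

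By Schwartz's theorem this posterior is weakly consistent. It is nevertheless inconsistent in the sup-$L_1$ distance, and in the $\nu$-integrated $L_1$ distance for every probability measure $\nu$ on $\mathcal X$.

We finally return to the hypotheses of PDT. Their F1 asks for sequences $a_n,h_n\uparrow\infty$ and $l_n\downarrow0$ with $a_n/l_n=O(n)$ and $h_n/l_n=O(e^n)$, such that $P(\|\beta_1\|>a_n)$ and $P(\sigma_1\notin[l_n,h_n])$ are at most $Ce^{-cn}$. Their F2 asks that $P(\sum_{h\ge m}\pi_h>\epsilon)\lesssim\exp\{-m^{1+\eta}(\log m)^{p+1}\}$ for each $\epsilon>0$.

**Corollary 7.6.** *Let the bandwidth be shared, with $A^\kappa$ gamma distributed. For $\eta>0$, put $\kappa_0=\min\{p,\ p(1+\eta)/(2\eta)\}$.*

*(a) If $\kappa>\kappa_0$, then F1 and F2 imply strong consistency at every $f_0\in KL(\Pi)$. If $\kappa>p$, F1 alone suffices.*

*(b) If $p/2<\kappa<\kappa_0$, then some prior satisfying F1 and F2 fails to be strongly consistent, under uniform design, at some $f_0\in KL(\Pi)$ satisfying A1–A5.*

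*Proof.* Under F1 we have $a_n=O(n)$, $h_n=O(e^n)$ and $l_n\ge c/n$, which gives E2(1). Also F2 gives E3($\eta$). Since $\kappa^*(\eta,1)=\kappa_0$ and $\kappa^*(0,1)=p$, part (a) follows from Theorem 6.2.

For (b), choose $\eta'>\eta$ and $r'>1$ with $\kappa<\kappa^*(\eta',r')$. Apply Theorem 7.5 with these values and with $G_\beta$ having density proportional to $\exp(-e^{\|\beta\|})$. Then E3($\eta'$) implies F2, and F1 holds with $a_n=\log(2n)$, $l_n=n^{-1/r'}$ and $h_n=e^{n/2}$. $\square$

## 8. Discussion

For the class of priors defined by E1–E3, the restriction on the bandwidth must depend on the restriction on the components, and (4.1) gives the exact exponents. Only narrow components count. Their number can be limited through the weights or through the scales, and the stronger of the two restrictions sets the threshold.

Sharing a bandwidth reduces the number of hyperparameters, but it also lets one component impose its roughness on all the others. By Theorem 6.2(b), the prior of Theorem 7.5 becomes consistent on its whole KL support when each component receives its own bandwidth. This change affects neither the weights nor the marginal law of any atom.

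The lower bound concerns the class of priors. Our laws for the weights and scales have long stretches of very small mass, and inconsistency is established along a subsequence. We do not know whether Dirichlet process weights with inverse gamma variances can be inconsistent for some $\kappa\le3p/4$. The boundary $\kappa=\kappa^*$ is also left open, since our estimates do not track logarithmic factors.

## Appendix A: Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* A derivative of $W^A$ of order $j$ has variance at most $C_jA^j$. The Sobolev embedding $H^{J+p}(\mathcal X)\subset C^J(\mathcal X)$ therefore gives
$$E\|W^A\|_{C^J}^2\le C_Ju^{2b'(J+p)}.$$
A centred Gaussian element $W$ of a separable Banach space satisfies $P(\|W\|>s)\le2\exp\{-s^2/(8E\|W\|^2)\}$ (van der Vaart and Wellner, 1996, Proposition A.2.1). Hence $\|W^A\|_{C^J}\le C_Ju^{1+b'(J+p)}$ outside an event of probability $2e^{-u^2/8}$.

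Taking $J=0$ bounds the supremum. For general $J$, Jackson's theorem gives a polynomial of degree at most $u^b$ in each variable with uniform error at most
$$C_Ju^{-bJ}\|W^A\|_{C^J}\le C_Ju^{1+pb'-(b-b')J}.$$
Fix $J$ so that the last exponent is below $-L$. $\square$

*Proof of Lemma 3.2.* Let $g=v+\delta\cos(ax_1)+s$, which is bounded on $\mathbb R^p$ uniformly in $a$ and $s$. Fix a real $\chi\in L_2(\mathbb R^p)$ with compactly supported Fourier transform, so close to $1$ on $\mathcal X$ that $\|\chi g-g\|_\infty\le\epsilon/2$. For large $a$, the Fourier transform of $\chi g$ is supported in $\{\|\omega\|\le2a\}$. Its norm in the reproducing kernel Hilbert space $\mathbb H_A$ of $W^A$ thus satisfies
$$\|\chi g\|_{\mathbb H_A}^2\lesssim A^{p/2}\int|\widehat{\chi g}(\omega)|^2e^{\|\omega\|^2/(4A)}\,d\omega\lesssim a^p.$$
The Cameron–Martin inequality gives
$$P(\|W^A-\chi g\|_\infty\le\epsilon/2)\ge e^{-\|\chi g\|_{\mathbb H_A}^2/2}\,P(\|W^A\|_\infty\le\epsilon/2).$$
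For fixed $\epsilon$ and large $A$, the last probability is at least $\exp\{-CA^{p/2}(\log A)^{p+1}\}$, by Lemma 4.6 of van der Vaart and van Zanten (2009). $\square$

*Proof of Lemma 3.3.* The covariance operator of $W^A$ on $L_2(\mathcal X)$ has norm at most $\tau^2\int_{\mathbb R^p}e^{-A\|x\|^2}dx=CA^{-p/2}$. Thus $\|k\|_{L_2}^2\le CA^{-p/2}\|k\|_{\mathbb H_A}^2$ for $k\in\mathbb H_A$. Shifting each $W_h$ by $k_h$ changes $S$ by at most
$$\frac1m\sum_h\|k_h\|_{L_2}\le\Big(\frac C{mA^{p/2}}\Big)^{1/2}\Big(\sum_h\|k_h\|_{\mathbb H_A}^2\Big)^{1/2}.$$
A functional that is $L$-Lipschitz in the Cameron–Martin norm deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/(2L^2)}$ (Bogachev, 1998, Section 4.5). $\square$

## Appendix B: Proof of Lemma 7.1

Suppose that the claim fails. After passing to a subsequence, mixtures of $M$ normal densities converge in $L_1$ to $\lambda\psi(\cdot-s)+(1-\lambda)\phi_\tau$ for some $|s|\le1$, and their weights converge to limits $c_j$. The components with $c_j>0$ form tight sequences. Along a further subsequence, their means and standard deviations converge to some $(u_j,\sigma_j)\in\mathbb R\times[0,\infty)$.

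Taking characteristic functions and multiplying by $t$ gives
$$\frac\lambda{2i}\big\{e^{it(s+1)}-e^{it(s-1)}\big\}e^{-\tau^2t^2/2}=t\Big\{\sum_jc_je^{itu_j-\sigma_j^2t^2/2}-(1-\lambda)e^{-\tau^2t^2/2}\Big\}.$$
Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. This follows by induction on their number: divide by one exponential and differentiate until its coefficient vanishes. The coefficient of $e^{it(s+1)-\tau^2t^2/2}$ is a nonzero constant on the left and a multiple of $t$ on the right, a contradiction. $\square$

## References

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Barrientos, A. F., Jara, A. and Quintana, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis* **7** 277–310.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics* **27** 536–561.

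Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

De Iorio, M., Müller, P., Rosner, G. L. and MacEachern, S. N. (2004). An ANOVA model for dependent random measures. *Journal of the American Statistical Association* **99** 205–215.

Gelfand, A. E., Kottas, A. and MacEachern, S. N. (2005). Bayesian nonparametric spatial modeling with Dirichlet process mixing. *Journal of the American Statistical Association* **100** 1021–1035.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *The Annals of Statistics* **27** 143–158.

MacEachern, S. N. (1999). Dependent nonparametric processes. In *Proceedings of the Section on Bayesian Statistical Science* 50–55.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33** 980–1012.

Norets, A. and Pelenis, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* **30** 606–646.

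Pati, D., Dunson, D. B. and Tokdar, S. T. (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* **116** 456–472.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

*Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support* (2026). Preprint, arXiv:2612.37389.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *The Annals of Statistics* **37** 2655–2675.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Walker, S. G., Lijoi, A. and Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92** 765–778.
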